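# Local Exploration in Stochastic Linear Quadratic Control: A Golden-Ratio Law for Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how well the policy evaluation step in the reinforcement learning method of Li, Li, Peng and Xu can be conditioned when its data come from a short time window. The system has $n$ states, one Brownian motion, a deterministic initial state, and closed-loop coefficients bounded independently of $n$. Each Bellman equation uses an interval of length at most one. Let $\varphi$ be the golden ratio. For every such system, with high probability, equations selected from polynomially many paths on a fixed window have condition number at least $n^{\log_\varphi\ln n-O(1)}$. With one path, the bound becomes $n^{(1-o(1))\log_\varphi n}$. After a small Gaussian perturbation of any uniformly stable closed loop, with high probability, the first bound is attained up to a polynomial factor and the second up to a constant in the exponent. For these systems, polynomially many paths can give polynomial conditioning exactly when the window length is at least of order $\ln n$. If the value process has nondegenerate volatility and the intervals have at least inverse polynomial length, the Monte Carlo cost of the step is the square of the condition number, up to polynomial factors.

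## I. Introduction

Reinforcement learning (RL) replaces knowledge of a model by observation of its trajectories. What can be learned therefore depends on which directions of the state space those trajectories visit. In adaptive control, this requirement usually appears as a rank condition or a persistent excitation condition.

The stochastic linear quadratic (SLQ) problem is a natural setting in which to quantify it. Li *et al.* [1] proposed a policy iteration for Itô systems whose diffusion depends on the state and the control. Their method starts from a deterministic state, adds no probing signal, and evaluates each policy on a window of arbitrary length. The evaluation solves $N=n(n+1)/2$ Bellman equations, whose coefficient matrix is assumed invertible. This paper bounds the best possible conditioning of that matrix from both sides.

### A. Related Work

Policy evaluation from trajectory segments was developed for deterministic systems by Vrabie *et al.* [2], and with probing signals by Jiang and Jiang [3]. Wallace and Si [4] reported severe ill-conditioning of continuous-time RL methods in numerical experiments. In the absence of noise, this is related to the classical ill-conditioning of Krylov matrices; see Beckermann [5].

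For discrete-time systems with nondegenerate additive noise, Tu and Recht [6] obtained polynomial sample bounds for policy evaluation. Tsiamis *et al.* [7] constructed underactuated systems that are exponentially hard to learn. With multiplicative noise, Xing *et al.* [8] identified discrete-time systems from designed experiments. Liu and Wang [9] recently identified the model of [1] from one trajectory, assuming persistent excitation. We know of no earlier bound that gives the dependence on dimension of the excitation generated by the multiplicative noise itself.

Our upper bounds rest on a quantitative form of Hörmander's bracket condition. Klep and Špenko [10] showed that words of logarithmic length in generic matrices span the matrix algebra. Jia and Capel [11] conjectured an analogue for Lie algebras. We need brackets applied to one vector, so our result does not settle that conjecture, but we also need a polynomial bound on their conditioning. We work in the smoothed model of Sankar *et al.* [12].

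Several tools are borrowed. Counting time twice as heavily as noise, and the factorial decay of iterated integrals, come from stochastic Taylor expansions [13]. Lemma 2.3 adapts the idea of sparse grids [14]. We also use adaptive Gaussian conditioning [15], the small-ball method [16], and maximal-volume selection [17].

### B. Motivation

The convergence theorem in [1] concerns exact evaluation, for which the window length does not matter. The implementation replaces expectations by sample means, and their errors are amplified by the inverse of the data matrix. It is thus necessary to know what a short window costs, and whether a better choice of sampling times can remove that cost.

Multiplicative noise may also help. A deterministic trajectory explores only the powers of one matrix, whereas a stochastic trajectory explores products of two matrices. The number of products available at each order grows like the Fibonacci sequence. We ask whether a typical system makes full use of them.

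### C. Contribution

We consider one evaluation step, with bounded closed-loop coefficients and Bellman intervals of length at most one. Let $\kappa^*(M,T)$ be the smallest norm of the inverse of the normalized data matrix obtainable from $M$ paths on $[0,T]$. Statements (i)–(iii) hold with high probability for $1/n\le T\le\ln n$.

(i) For every system and polynomial $M$,
$$\kappa^*(M,T)\ge n^{-O(1)}(\ln n/T)^{\log_\varphi n-O(\ln\ln n)}.$$
Polynomially bounded probing through $m$ inputs changes $\log_\varphi n$ only to $\log_\varphi(n/m)$, provided the selected states have at least inverse polynomial size.

(ii) For every system, one path without probing gives $\kappa^*(1,T)\ge n^{\log_\varphi n-O(\ln\ln n)}$.

(iii) Perturb the Stratonovich coefficients of any uniformly stable closed loop by small Gaussian matrices. Then a model-free selection rule attains the rate in (i) without probing, and attains $n^{O(\ln n)}$ with one path. The best constant in this last exponent is not determined here.

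(iv) These bounds govern the number of Monte Carlo paths used by the estimator of [1]. The lower bound on that number requires nondegenerate volatility of the value process.

Section II formulates the problem and proves the lower bounds. Section III proves the upper bounds. Section IV treats the Monte Carlo implementation and gives an example.

*Notation.* We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The space $\mathcal S^n$ of symmetric matrices has dimension $N$ and inner product $\langle H,Y\rangle=\operatorname{tr}(HY)$. Put $\varphi=(1+\sqrt5)/2$.

A word $w$ in the letters $0,1$ has length $|w|$ and weight $\operatorname{wt}(w)$, where $0$ weighs two and $1$ weighs one. The number of words of weight $j$ satisfies the Fibonacci recursion and lies in $[\varphi^{j-1},\varphi^j]$. For operators $Z_0,Z_1$, put $Z_w=Z_{w_1}\cdots Z_{w_{|w|}}$.

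Positive constants $c$ may change from line to line. They depend only on the fixed parameters $L,\theta,\delta,\gamma$ introduced below, and $n$ is large in terms of these parameters.

## II. Limits of Local Exploration for the Stochastic LQ Problem

Consider the system
$$dX=(AX+Bu)\,ds+(CX+Du)\,dW,\qquad X(0)=x,$$
where $X\in\mathbb R^n$, $u\in\mathbb R^m$, and $W$ is a scalar Brownian motion. The running cost is $X^\top QX+2u^\top SX+u^\top Ru$. For the policy $u=KX$, put
$$F=A+BK,\qquad G=C+DK,\qquad \Lambda=Q+S^\top K+K^\top S+K^\top RK.$$
We call $K$ a stabilizer if $\mathbb E|X(s)|^2\to0$ from every initial state. Its value matrix then solves
$$F^\top P+PF+G^\top PG+\Lambda=0.\tag{1}$$

**Assumption 2.1.** $|x|=1$ and $\|F\|,\|G\|\le L$, where $L\ge1$.

**Assumption 2.2** (uniform stability)**.** $K$ is a stabilizer, $\Lambda\ge L^{-1}I$, and $P\le LI$.

Under $u=KX$, the process $Y=XX^\top$ satisfies $dY=\mathcal M_0Y\,ds+\mathcal M_1Y\,dW$, where
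$$\mathcal M_0Y=FY+YF^\top+GYG^\top,\qquad \mathcal M_1Y=GY+YG^\top.$$
With $b=4L^2$, we have $\|\mathcal M_0\|\le b$ and $\|\mathcal M_1\|^2\le b$. Since $\ln|X|$ has bounded drift and diffusion coefficients, for every real $p$,
$$\mathbb E\sup_{s\le t}|X(s)|^p\le c_pe^{c_pt}|X(0)|^p.\tag{2}$$
We write $\bar Y=Y/|X|^2$.

**Definition 2.1.** Run $M$ independent *pilot paths* from $x$ on $[0,T]$. A *design* chooses, for each $j\le N$, a pilot path and an interval $[t_j,t_j+\Delta_j]\subset[0,T]$ with $0<\Delta_j\le1$. The state $x_j$ of that path at time $t_j$ is an *anchor*. All choices may depend on the entire pilot data and on the true system.

The Bellman equations of [1, Section III], divided by $\Delta_j|x_j|^2$, are
$$\langle\Phi_j,P\rangle=\frac{\mathbb E_{x_j}\int_0^{\Delta_j}X^\top\Lambda X\,ds}{\Delta_j|x_j|^2},\qquad \Phi_j=\frac{I-e^{\Delta_j\mathcal M_0}}{\Delta_j}\,\bar Y_j,\tag{3}$$
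where $\bar Y_j=x_jx_j^\top/|x_j|^2$. This normalization removes the effect of the mere size of an interval or an anchor. Define
$$\mathbb XH=(\langle\Phi_j,H\rangle)_{j\le N},\qquad \kappa=\|\mathbb X^{-1}\|,\qquad \kappa^*(M,T)=\inf_{\rm designs}\kappa,$$
with $\kappa=\infty$ if $\mathbb X$ is singular.

We always have $\|\mathbb X\|\le e^bn$. Under Assumption 2.2, each $\langle\Phi_j,P\rangle$ is at least $e^{-2L}/L$, so $\|\mathbb X\|\ge|\mathbb XP|/|P|\ge1$. The condition number of $\mathbb X$ then lies between $\kappa$ and $e^bn\kappa$.

The first lemma reduces conditioning to approximation by a subspace. Put $p_n=\lceil\ln^3n\rceil$.

**Lemma 2.1.** Suppose Assumption 2.1 holds. If every $\bar Y_j$ is within $\varepsilon$ of a subspace $\mathcal V\subset\mathcal S^n$ with $\dim\mathcal V<N/p_n$, then $1/\kappa\le cn(\varepsilon+e^{-p_n})$.

*Proof.* Choose a unit $H$ orthogonal to $\mathcal M_0^i\mathcal V$ for $1\le i\le p_n$. Since $\Phi_j=-\sum_{i\ge1}\Delta_j^{i-1}\mathcal M_0^i\bar Y_j/i!$,
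$$|\langle\Phi_j,H\rangle|\le e^b\varepsilon+\sum_{i>p_n}b^i/i!\le c(\varepsilon+e^{-p_n}).$$
Summing the squares over $j$ gives the result. ∎

We next allow *probing* on the pilot paths. This means $u=KX+u_0$, where $u_0$ is progressively measurable and $|Bu_0|,|Du_0|\le n^\theta$. Equations (3) still refer to the policy $K$.

Let $V_1=\mathbb Rx$ without probing, and $V_1=\mathbb Rx+\operatorname{ran}B+\operatorname{ran}D$ with probing. Put $V_k=\{0\}$ for $k\le0$ and
$$V_k=V_1+GV_{k-1}+FV_{k-2},\qquad k\ge2.$$
The Fibonacci recursion gives $\dim V_k\le\varphi^{k+1}\dim V_1$. Let $\Pi_k$ be the orthogonal projection onto $V_k^\perp$.

**Lemma 2.2.** Suppose Assumption 2.1 holds. For $T\le\ln n$ and $k\ge0$,
$$\mathbb E\sup_{s\le T}|\Pi_kX(s)|^2\le n^c(T/\ln n)^k.$$

*Proof.* Put $g_k(t)=(\mathbb E\sup_{s\le t}|\Pi_kX(s)|^2)^{1/2}$. The standard moment bound for linear equations gives $\Theta:=g_0(T)\le n^c$. For $k\ge1$,
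$$\Pi_kX(t)=\int_0^t\Pi_kF\Pi_{k-2}X\,ds+\int_0^t\Pi_kG\Pi_{k-1}X\,dW.$$
Doob's inequality yields
$$g_k(t)\le L\int_0^tg_{k-2}\,ds+2L\Big(\int_0^tg_{k-1}^2\,ds\Big)^{1/2}.$$

Let $\lambda=16L^2$. We claim that $g_k(t)\le\Theta(\lambda t)^{k/2}/\sqrt{k!}$ for $t\le T$. The case $k=0$ is immediate. For $k=1$, use $g_1\le3L\Theta\sqrt t$ when $t\le1$, and $g_1\le\Theta$ otherwise. For $k\ge2$, induction gives the claimed bound multiplied by at most $2L/\lambda+2L/\sqrt\lambda<1$.

Finally, $(\lambda T)^k/k!\le n^\lambda(T/\ln n)^k$. ∎

**Theorem 2.1.** Suppose Assumption 2.1 holds, $M\le n^\theta$, and $1/n\le T\le\ln n$. Without probing, with probability at least $1-1/n$,
$$\kappa^*(M,T)\ge n^{-c}(\ln n/T)^{\log_\varphi n-c\ln\ln n}.\tag{4}$$
With probing, the same bound holds with $\log_\varphi(n/m)$ in place of $\log_\varphi n$, for all designs whose anchors satisfy $|x_j|\ge n^{-\theta}$.

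*Proof.* Take $k=\lfloor\log_\varphi(n/(2p_n\dim V_1))\rfloor-1$. If $k\le0$, the assertion follows from $\kappa\ge1/\|\mathbb X\|$. Otherwise, put
$$\mathcal V=\{Y\in\mathcal S^n:\Pi_kY\Pi_k=0\}.$$
Then $\dim\mathcal V\le n\dim V_k<N/p_n$ and $\operatorname{dist}(\bar Y_j,\mathcal V)=|\Pi_kx_j|^2/|x_j|^2$.

By Lemma 2.2 and Markov's inequality, $|\Pi_kX|^2\le n^c(T/\ln n)^k$ along all pilot paths, except with probability $1/(2n)$. Without probing, (2) similarly gives $|X|^{-2}\le n^c$ along all paths. With probing, this bound is assumed at the anchors. Since $e^{-p_n}\le(T/\ln n)^k$, Lemma 2.1 completes the proof. ∎

The same lemma gives an obstruction that does not involve the Bellman equations.

**Corollary 2.1.** Suppose Assumption 2.1 holds and $1/n\le T\le\ln n$. There is a matrix $A'$ with $\|A'-A\|=3L$ for which $K$ is not a stabilizer, and whose state $X'$, under the same noise and any common probing signal, satisfies
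$$\mathbb E\sup_{s\le T}|X'(s)-X(s)|^2\le n^c(T/\ln n)^{\log_\varphi(n/m)}.$$

*Proof.* Let $k=\max\{0,\lfloor\log_\varphi(n/(2m+1))\rfloor-2\}$, so that $\dim V_k<n$. Choose a unit $h\perp V_k$ and put $A'=A+3Lhh^\top$. For $0\le t\le1$, the eigenvalues of $3Lhh^\top+tF$ lie within $L$ of $\{0,3L\}$. By continuity, $A'+BK$ has an eigenvalue with real part at least $2L$, so $K$ is not a stabilizer.

The difference $X'-X$ starts at zero and solves a linear equation with bounded coefficients and forcing $3Lhh^\top X$. Its mean-square supremum is at most $ce^{cT}\mathbb E\sup_{s\le T}|h^\top X|^2$. Apply Lemma 2.2. ∎

A single path is much closer to a subspace than Lemma 2.2 indicates, because the subspace may now depend on the path.

**Lemma 2.3.** Suppose Assumption 2.1 holds and there is no probing. For every $k\ge1$ there is a random subspace $\mathcal U\subset\mathcal S^n$ with $\dim\mathcal U\le2k\varphi^k$ and
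$$\mathbb E\sup_{s\le1}\operatorname{dist}(\bar Y(s),\mathcal U)\le c^k\varphi^{-k^2/4}.$$

*Proof.* For $0\le j<k$, put $\tau_j=\varphi^{j-k}$ and $\mathcal G_j=\{0,\tau_j,2\tau_j,\dots\}\cap[0,1]$. Define
$$\mathcal U(t)=\operatorname{span}\{\mathcal M_wY(s):\operatorname{wt}(w)=j<k,\ s\in\mathcal G_j,\ s\le t\},$$
and let $\mathcal U=\mathcal U(1)$. Each weight contributes at most $\varphi^j\cdot2\varphi^{k-j}$ vectors, which proves the dimension bound.

Let $\Pi(t)$ project onto $\mathcal U(t)^\perp$. It is an adapted step process with deterministic jump times, and $\Pi(t)\Pi(s)=\Pi(t)$ for $s\le t$. Suppose $\operatorname{wt}(w)=j<k$, and let $t'$ be the last point of $\mathcal G_j$ in $[0,t]$. Then $\Pi(t)\mathcal M_wY(t')=0$. Splitting the integrals at the jump times gives
$$\Pi(t)\mathcal M_wY(t)=\Pi(t)\Big[\int_{t'}^t\Pi(s)\mathcal M_{w0}Y\,ds+\int_{t'}^t\Pi(s)\mathcal M_{w1}Y\,dW\Big].\tag{5}$$
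Consequently, the numbers
$$e_j=\max_{\operatorname{wt}(w)=j}\ \sup_{t\le1}\big(\mathbb E|\Pi(t)\mathcal M_wY(t)|^2\big)^{1/2}$$
satisfy $e_j\le\tau_je_{j+2}+\sqrt{\tau_j}\,e_{j+1}$ for $j<k$. Also, $\Theta:=\max(e_k,e_{k+1})\le c^k$.

Put $\pi_j=\prod_{i=j}^{k-1}\sqrt{\tau_i}$, with empty products equal to one. The $\tau_j$ increase and are at most one, so $\tau_j\pi_{j+2}\le\pi_j=\sqrt{\tau_j}\,\pi_{j+1}$. Backward induction gives $e_j\le2^{k+1-j}\pi_j\Theta$.

Apply Doob's inequality to (5) with the empty word. On each cell of $\mathcal G_0$, the supremum of $|\Pi(t)Y(t)|$ has $L^2$ norm at most
$$\tau_0e_2+2\sqrt{\tau_0}\,e_1\le c^k\pi_0=c^k\varphi^{-k(k+1)/4}.$$
There are at most $2\varphi^k$ cells. Sum over them, and pass from $Y$ to $\bar Y$ by (2) and the Cauchy–Schwarz inequality. ∎

**Theorem 2.2.** Suppose Assumption 2.1 holds, there is no probing, and $U:=M\lceil T\rceil\le N$. With probability at least $1-1/n$,
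$$\ln\kappa^*(M,T)\ge\frac{\ln^2(N/U)}{4\ln\varphi}-c\ln n\ln\ln n.$$
In particular, $\kappa^*(1,T)\ge n^{\log_\varphi n-c\ln\ln n}$ for $T\le\ln n$.

*Proof.* Let $k\ge1$ be the largest integer with $2k\varphi^kU<N/p_n$. If there is none, then $N/U\le2\varphi p_n$ and the assertion is trivial. Otherwise $k=\log_\varphi(N/U)-O(\ln\ln n)$.

Cover the pilot paths by $U$ pieces of unit length. By the Markov property and scaling, Lemma 2.3 applies to each piece. The sum of the resulting subspaces has dimension less than $N/p_n$. With probability at least $1-1/n$, every visited $\bar Y$ is within $nUc^k\varphi^{-k^2/4}$ of this sum. Apply Lemma 2.1. ∎

Thus polynomial conditioning requires $M\lceil T\rceil\ge n^{2-o(1)}$. For $N$ consecutive intervals on one path, this excludes interval lengths below $n^{-\varepsilon}$ for any fixed $\varepsilon>0$. It does not exclude $N$ consecutive unit intervals, which occupy a window of length $N$.

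For comparison, suppose $G=0$ and $T\le\ln n$. A unit $H$ orthogonal to $\mathcal M_0^i(xx^\top)$ for $1\le i<N$ satisfies $|\langle\Phi_j,H\rangle|\le n^c(bT)^{N-1}/(N-1)!$. This usual Krylov argument gives the much larger bound $\ln\kappa^*\ge(1-o(1))n^2\ln n$.

## III. Attainability for Perturbed Systems

Write the closed loop in Stratonovich form:
$$dX=Z_0X\,ds+Z_1X\circ dW,\qquad Z_0=F-\tfrac12G^2,\qquad Z_1=G.$$

**Definition 3.1.** A *$\delta$-perturbation* replaces $Z_a$ by $Z_a+\delta n^{-1/2}\Gamma_a$ for $a=0,1$, where the entries of $\Gamma_0,\Gamma_1$ are independent standard Gaussians. The matrices $A,C$ are adjusted accordingly. The cost and $x,B,D,K$ are unchanged.

Throughout this section, the original system satisfies Assumptions 2.1 and 2.2, and $\delta\in(0,\delta_0(L)]$ is fixed, with $\delta_0(L)$ small.

The bound $\mathbb P(\|\Gamma_a\|>3\sqrt n)\le e^{-n/2}$ is standard [18]. Outside these two events, $A$ and $C$ move by $O(\delta)$ in operator norm. The perturbed operator then satisfies $\mathcal M_0^*P\le-\Lambda/2$ at the original $P$. Hence $K$ remains a stabilizer, with value matrix at most $2P$, and both assumptions hold with $2L$. From now on, all symbols refer to the perturbed system, and we rename $2L$ as $L$.

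### A. A Quantitative Bracket Condition

A *bracket* $\ell$ is an iterated commutator of letters. Its weight is the sum of the weights of its letters, and $\ell(Z)$ is its value at $(Z_0,Z_1)$.

We use the triangularity of the Lyndon basis [19, Theorem 5.1], with the order reversed. Fix an order on the letters. If a word $w$ is lexicographically larger than all its nontrivial rotations, then some bracket $\ell_w$ expands as
$$\ell_w=w+\text{a linear combination of smaller rearrangements of }w.\tag{6}$$
We call such words *dominant*.

**Lemma 3.1.** There are integers $r=\log_\varphi n+O(\ln\ln n)$ and $l\ge2$, with $2l+1\le r$, that have the following property. For either choice of the smaller letter $i$, and either letter $a$, there are at least $n$ dominant words of length $2l+1$ and weight at most $r$ ending in $ai$.

*Proof.* Take the least $j$ with $\varphi^{j-1}\ge2jn$, and the least $g$ with $\varphi^{g-1}\ge4(j+1)$. At most $2(j+1)\varphi^{j-g}\le\varphi^{j-1}/2$ words of weight $j$ contain $g$ consecutive equal letters. At least $n$ of the remaining words $z$ have a common length.

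Let $i'$ be the larger letter, and consider $w=(i')^g\,i\,z\,i\,a\,i$. Increase $g$ by one if necessary to make the length odd. The initial run is the only cyclic run of $i'$ of length at least $g$, so $w$ is dominant. Its weight is at most $r=j+2g+8$. ∎

**Proposition 3.1.** With probability at least $1-e^{-n/4}$, we have $\|\Gamma_0\|,\|\Gamma_1\|\le3\sqrt n$ and
$$\min_{|h|=1}\ \max_{\operatorname{wt}(\ell)\le r}|h^\top\ell(Z)x|\ge n^{-c}.\tag{7}$$

*Proof.* We have $\ell(Z)^\top=\pm\ell(Z_0^\top,Z_1^\top)$, and the transposes are Gaussian perturbations of the same kind. It therefore suffices to treat $x^\top\ell(Z)h$. Fix a unit $h$. We reveal the matrices from the two ends of each word, keeping the middle letter random.

*Step 1: Gaussian conditioning.* Suppose adaptive matrix-vector queries have revealed $Z_a^\top$ on a subspace $U_a$, and $Z_a$ on a subspace $U_a'$. By rotation invariance, applied one query at a time, the blocks of $\Gamma_a$ from $(U_a')^\perp$ to $U_a^\perp$, for $a=0,1$, are conditionally independent standard Gaussian matrices.

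Since $\varphi^2>2$ and $2l<r$, we have $2^{l+2}\le n/8$. Each Gram–Schmidt residual below is taken against fewer than $2^{l+1}$ vectors, with fewer than $2^l$ directions revealed from the other side. Its length $\zeta$ is therefore at least the norm of a shifted Gaussian vector in dimension $d=\lceil7n/8\rceil$, with conditional covariance $(\delta^2/n)I$. Multiplying the maximal density by the volume of a ball gives
$$\mathbb P(\zeta\le t\mid\text{past})\le\big(ent^2/(d\delta^2)\big)^{d/2}\le(2t/\delta)^d.\tag{8}$$
Put $\nu=\lfloor3n/4\rfloor$. For $0\le q\le\nu$, integration gives
$$\mathbb E(\zeta^{-q}\mid\text{past})\le(2/\delta)^q\frac d{d-q}\le(2/\delta)^qe^{7q/d}\le(4/\delta)^q.\tag{9}$$

*Step 2: Exploration from $x$.* Given a letter order, order words first by length and then lexicographically. This order is preserved by concatenation on either side.

Put $f_\varnothing=x$. For nonempty words $ua$ of length at most $l$, in increasing order, orthogonalize $Z_a^\top f_u$ against the preceding vectors. Denote the residual by $\xi_{ua}f_{ua}$, where $|f_{ua}|=1$ and $\xi_{ua}>0$ almost surely. Induction gives
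$$(Z_u)^\top x\in\alpha_uf_u+\operatorname{span}\{f_{u'}:u'<u\},\tag{10}$$
where $\alpha_u$ is the product of the $\xi$'s over the nonempty prefixes of $u$.

Both letter orders reveal the same information, namely the vectors $(Z_u)^\top x$ with $|u|\le l$. Let $\Omega$ be the event that every $\xi$, for both orders, is at least $\delta/4$. This event does not depend on $h$, and (8) gives $\mathbb P(\Omega^c)\le n2^{-d}$.

*Step 3: Exploration from $h$.* Reveal $Z_0h$ and $Z_1h$, and put $\chi_a=\operatorname{dist}(Z_ah,\mathbb Rh)$. Choose the smaller letter $i$ so that $\chi_i=\max(\chi_0,\chi_1)$, and use this order from now on. Given Step 2, the variables $\chi_0,\chi_1$ are independent, so their conditional moments satisfy
$$\mathbb E\chi_i^{-2\nu}\le\mathbb E\chi_0^{-\nu}\,\mathbb E\chi_1^{-\nu}\le(4/\delta)^{2\nu}.\tag{11}$$
This choice of order provides an exponent $2\nu>n$, which the union bound over $h$ will need.

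Put $g_\varnothing=h$. For words $av$ of length at most $l$, in increasing order, orthogonalize $Z_ag_v$ against the preceding $g$'s. Denote the residual by $\zeta_{av}g_{av}$, with $|g_{av}|=1$ and $\zeta_{av}>0$. Then $\zeta_i=\chi_i$ and
$$Z_vh\in\beta_vg_v+\operatorname{span}\{g_{v'}:v'<v\},\tag{12}$$
where $\beta_v$ is the product of the $\zeta$'s over the nonempty suffixes of $v$.

By Lemma 3.1, choose a set $\mathcal W$, depending only on $i$, consisting of $\nu$ dominant words ending in $0i$ and $\nu$ ending in $1i$. Write each as $w=uav$ with $|u|=|v|=l$.

In $\prod_{w\in\mathcal W}\beta_v$, the factor $\zeta_i$ has exponent $2\nu$. Every other factor is indexed by a word of length at least two and has exponent at most $\nu$. The exponents sum to $2\nu l$. Successive conditioning with (9), followed by (11), gives
$$\mathbb E\Big(\prod_{w\in\mathcal W}\beta_v^{-1}\,\Big|\,\text{Step 2}\Big)\le(4/\delta)^{2\nu l}.\tag{13}$$

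*Step 4: The middle letter.* The vectors $f_u,g_v$ with $|u|=|v|=l$ are orthogonal to the queried subspaces on their respective sides. Thus the variables $\gamma_{uav}=f_u^\top Z_ag_v$ are conditionally independent Gaussians with variance $\delta^2/n$. By (6), (10) and (12), for $w=uav\in\mathcal W$,
$$x^\top\ell_w(Z)h=\alpha_u\beta_v\gamma_w+\text{an affine function of }(\gamma_{w'})_{w'<w}.$$
The coefficients of this affine function are already revealed.

Expose the $\gamma_w$ in increasing order. The conditional probability that all $2\nu$ expressions have absolute value at most $\varepsilon$ is at most $\prod_{w\in\mathcal W}\varepsilon\sqrt n/(\delta\alpha_u\beta_v)$. On $\Omega$, we have $\alpha_u\ge(\delta/4)^l$. Since $l=O(\ln n)$, (13) gives a constant $c_1$ such that
$$\mathbb P\Big(\Omega,\ \max_{\operatorname{wt}(\ell)\le r}|x^\top\ell(Z)h|\le\varepsilon\Big)\le(\varepsilon n^{c_1})^{2\nu}.\tag{14}$$

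*Step 5: A net.* Enlarge $c_1$ so that $\|\ell(Z)\|\le n^{c_1}$ for these brackets whenever $\|\Gamma_0\|,\|\Gamma_1\|\le3\sqrt n$. The sphere has an $\varepsilon/(2n^{c_1})$-net with at most $(6n^{c_1}/\varepsilon)^n$ points. If the maximum in (14) is at most $\varepsilon/2$ at some $h$, it is at most $\varepsilon$ at a net point.

Take $\varepsilon=n^{-6c_1-1}$. Since $2\nu\ge1.4n$, the sum of (14) over the net is at most $(6n^{-0.4})^n$. Adding the exceptional probabilities $n2^{-d}$ and $2e^{-n/2}$ proves the result. ∎

### B. Excitation of the Bellman Equations

Fix a system satisfying the conclusion of Proposition 3.1. We first pass from vectors to quadratic forms.

**Lemma 3.2.** There is a constant $c_2$ such that, for $|y-x|\le n^{-c_2}$ and every unit $H\in\mathcal S^n$,
$$\max_{\operatorname{wt}(w)\le2r}|\langle H,\mathcal M_w(yy^\top)\rangle|\ge n^{-c}.$$

*Proof.* Let $\varepsilon$ be the maximum at $y=x$. The map $\rho(Z)Y=ZY+YZ^\top$ preserves commutators, and
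$$\rho(Z_0)=\mathcal M_0-\tfrac12\mathcal M_1^2,\qquad \rho(Z_1)=\mathcal M_1.$$
Write $\ell$ for $\ell(Z)$. If $\operatorname{wt}(\ell)\le r$, then $\rho(\ell)$ is a combination of operators $\mathcal M_w$ of the same weight, with absolute coefficients summing to at most $3^r$. For two such brackets, both
$$\langle H,\rho(\ell)xx^\top\rangle=2x^\top H\ell x$$
and
$$\langle H,\rho(\ell)\rho(\ell')xx^\top\rangle=2x^\top H\ell\ell'x+2(\ell x)^\top H\ell'x$$
are therefore at most $9^r\varepsilon$ in absolute value.

By (7) and separation, the convex hull of the vectors $\pm\ell x$ contains a centered ball of radius $n^{-c}$. The first identity thus gives $|Hx|\le n^c\varepsilon$. The second then gives $|(\ell x)^\top H\ell'x|\le n^c\varepsilon$, whence $\|H\|\le n^c\varepsilon$. Since $\|H\|\ge n^{-1/2}$, we obtain $\varepsilon\ge n^{-c}$.

The bound extends to nearby $y$ because $\|\mathcal M_w\|\le b^r\le n^c$. ∎

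The next lemma converts this algebraic bound into excitation along paths.

**Lemma 3.3.** Let $y,H$ be as in Lemma 3.2, let $0<\tau\le\ln n$, and let $\sigma$ be an independent uniform time in $[0,\tau]$. For a constant $c_3$ independent of $\tau$,
$$\mathbb P_y\Big(|\langle H,\bar Y(\sigma)\rangle|\ge n^{-c_3}(\tau/\ln n)^r\Big)\ge n^{-c_3}.$$

*Proof.* By scaling, take $|y|=1$. Put $k=2r$, $\varrho=\tau/(k+1)\le1$, and
$$\mathcal E(q)=e^{3b\tau}(3b\tau)^q/q!.$$
For any prescribed constant $c'$, there is an integer $q=O(\ln n)$, larger than $k$ and independent of $\tau$, such that
$$(c')^q\mathcal E(q)\le n^{-c'}\varrho^k.\tag{15}$$
Indeed, $q=\lambda(k+1)$ gives $\mathcal E(q)\le n^{3b}(3eb\varrho/\lambda)^q$, and we take $\lambda$ to be a large integer.

*Step 1: A second-moment bound.* Put $g(s)=\mathbb E_y\langle H,Y(s)\rangle^2$. Write the word supplied by Lemma 3.2 as $0^{\alpha_0}10^{\alpha_1}\cdots10^{\alpha_p}$. With $|\alpha|=\sum_i\alpha_i$, we have $p+2|\alpha|\le k$. Define
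$$\phi(t_0,\dots,t_p)=\langle H,e^{t_0\mathcal M_0}\mathcal M_1e^{t_1\mathcal M_0}\cdots\mathcal M_1e^{t_p\mathcal M_0}(yy^\top)\rangle.$$
Then $|\partial^\alpha\phi(0)|\ge n^{-c}$. Iterating variation of constants shows that $\phi$ is the kernel of the $p$th Wiener chaos of $\langle H,Y(s)\rangle$, written in terms of the gaps between integration times. Orthogonality of the chaoses gives
$$\int_0^\tau g(s)\,ds\ge\int_{t_i\ge0,\ \sum t_i\le\tau}\phi(t)^2\,dt\ge\varrho^{p+1}\|\phi\|_{\mathcal B}^2.\tag{16}$$
Here $\|\cdot\|_{\mathcal B}$ is the root mean square on the box $\mathcal B=\prod_i[0,(\alpha_i+1)\varrho]$, which lies in the simplex.

The orthonormal Legendre polynomial of degree $j$ on $[0,1]$ has coefficients of size $\sqrt{2j+1}\binom ji\binom{j+i}i\le16^j$. A polynomial $\psi$ of total degree less than $q$, where $q>k$, expands on $\mathcal B$ into at most $2^{q+p}\le4^q$ products of rescaled Legendre polynomials. By the Cauchy–Schwarz inequality and $\alpha_i!\le(\alpha_i+1)^{\alpha_i}$,
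$$|\partial^\alpha\psi(0)|\le32^q\varrho^{-|\alpha|}\|\psi\|_{\mathcal B}.$$

Apply this to the Taylor polynomial of $\phi$ of degree $q-1$, whose error on $\mathcal B$ is at most $b^{k/2}\mathcal E(q)$. Choose $q$ by (15) so that the error contributes at most half of $|\partial^\alpha\phi(0)|$. We obtain $\|\phi\|_{\mathcal B}\ge n^{-c}\varrho^{|\alpha|}$. Hence (16) gives
$$g_*:=\max_{[0,\tau]}g\ge n^{-c}\varrho^k.$$

*Step 2: A set of good times.* Use (15) again to choose $q=O(\ln n)$ with $9^q\mathcal E(q)\le g_*/1000$. The tensor $\mathbb E(Y\otimes Y)$ evolves under
$$\mathcal M_0\otimes I+I\otimes\mathcal M_0+\mathcal M_1\otimes\mathcal M_1,$$
which has norm at most $3b$. Thus $g$ is within $\mathcal E(q)$ of a polynomial $\tilde g$ of degree less than $q$. Markov's polynomial inequality states that $\max|\tilde g'|\le(2q^2/\tau)\max|\tilde g|$ on $[0,\tau]$. It follows that $g\ge g_*/4$ on an interval of length $\tau/(4q^2)$.

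*Step 3: A probability bound.* At a time $s$ in that interval, write $\langle H,Y(s)\rangle=\Psi+\Psi'$, where $\Psi$ contains the chaoses of order less than $q$. The $j$th chaos has second moment at most $e^{2b\tau}(b\tau)^j/j!$. Therefore $\mathbb E(\Psi')^2\le\mathcal E(q)$ and $\mathbb E\Psi^2\ge g_*/8$.

Gaussian hypercontractivity [20, Chapter 5] gives $\mathbb E\Psi^4\le9^q(\mathbb E\Psi^2)^2$. The Paley–Zygmund and Chebyshev inequalities yield
$$\mathbb P(|\Psi|\ge\sqrt{g_*}/4)\ge9^{-q}/4,\qquad \mathbb P(|\Psi'|\ge\sqrt{g_*}/8)\le9^{-q}/8.$$
By (2), $|X(s)|^2\le n^c$ except with probability $9^{-q}/16$. Thus $|\langle H,\bar Y(\sigma)\rangle|\ge n^{-c}\varrho^r$ with probability at least $9^{-q}/(64q^2)$. Since $q$ and $r$ are of order $\ln n$, the lemma follows. ∎

The following selection rule uses no system coefficient.

---

**Algorithm 1.** *Selection of the Bellman Equations*

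1. **Initialization:** Put $M_0=\lceil n^{c_3+3}\rceil$ and $\Delta_j=\min(1,T/2)$ for all $j$.
2. **Sampling:** Collect $M_0$ candidate matrices $\bar Y$ in one of two ways.
   - *With restarts:* run $M_0$ paths, and read each at an independent uniform time in $[0,\tau]$, where $\tau=T/2$.
   - *With one path:* divide $[0,n^{-2c_2-2}]$ into $M_0$ cells of equal length $\tau$, and read the path at an independent uniform time in each cell.
3. **Selection:** Choose $N$ candidates forming a basis of $\mathcal S^n$, or report failure if there is no such basis.
4. **Update:** While some candidate has a coordinate of absolute value greater than $2$, exchange it for the corresponding basis element.
5. **Output:** Use the states of the final basis as anchors.

---

Each exchange more than doubles the absolute determinant, so the algorithm terminates.

**Theorem 3.1.** Suppose Assumptions 2.1 and 2.2 hold, and fix $0<\delta\le\delta_0(L)$. With probability at least $1-e^{-n/4}$, the $\delta$-perturbed system has the following property. For each $T\in[1/n,\ln n]$, with probability at least $1-1/n$ over the sampling, Algorithm 1 gives
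$$\kappa\le n^c(\ln n/T)^{\log_\varphi n+c\ln\ln n}\tag{17}$$
with restarts, and $\kappa\le n^{c\ln n}$ with one path.

*Proof.* Work on the event of Proposition 3.1, and put $\varepsilon=n^{-c_3}(\tau/\ln n)^r$. In both cases, $\ln(1/\varepsilon)=O(\ln^2n)$.

Fix a unit $H$. With restarts, Lemma 3.3 shows that every candidate satisfies $|\langle H,\bar Y\rangle|<\varepsilon$ with probability at most $(1-n^{-c_3})^{M_0}\le e^{-n^3}$.

For one path, use $\mathbb E\sup_{s\le t}|X(s)-x|^2\le ct$ for $t\le1$. Except with probability $c/n^2$, the path stays within $n^{-c_2}$ of $x$ throughout the sampling. Apply Lemma 3.3 conditionally at the start of each cell. The probability that the path stays in this ball and every candidate fails is again at most $e^{-n^3}$.

An $\varepsilon/2$-net of the unit sphere of $\mathcal S^n$ has at most $(6/\varepsilon)^N=e^{O(n^2\ln^2n)}$ points. Hence, with probability at least $1-1/n$,
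$$\max_{\rm candidates}|\langle H,\bar Y\rangle|\ge\varepsilon|H|/2\qquad\text{for all }H\in\mathcal S^n.$$
In particular, the candidates span $\mathcal S^n$. Their coordinates in the final basis are at most $2$ in absolute value, so
$$\Big(\sum_{j\le N}\langle H,\bar Y_j\rangle^2\Big)^{1/2}\ge\frac{\varepsilon|H|}{4n}.\tag{18}$$

Let $\Delta$ be the common interval length, and put $H'=(I-e^{\Delta\mathcal M_0^*})H/\Delta$. Then $\mathbb XH=(\langle H',\bar Y_j\rangle)_j$. The semigroup $e^{s\mathcal M_0^*}$ preserves the semidefinite order, and (1) gives $e^{s\mathcal M_0^*}P\le e^{-s/L^2}P$. Also, $P\ge I/(2L^2)$, because $\mathbb E|X(s)|^2\ge e^{-2Ls}|X(0)|^2$. Therefore
$$\|H\|=\Big\|\Delta\sum_{i\ge0}e^{i\Delta\mathcal M_0^*}H'\Big\|\le c\|H'\|.$$
Thus $|H|\le c\sqrt n\,|H'|$. Applying (18) to $H'$ gives $\kappa\le n^c/\varepsilon$, which proves both bounds. ∎

For these systems, fixed $T$, and polynomial $M\ge M_0$, the bounds (4) and (17) give, with high probability,
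$$\kappa^*(M,T)=n^{\log_\varphi\ln n+O(1)}.$$
Since $\kappa^*$ is nonincreasing in $T$, they also show that $\kappa^*$ is polynomial exactly when $T=\Omega(\ln n)$.

The gain is fixed before the perturbation in Theorem 3.1. The theorem makes no claim about later policy iterates, which depend on the perturbation. The lower bounds of Section II apply to every iterate satisfying Assumption 2.1.

## IV. Monte Carlo Implementation of Policy Evaluation

### A. Number of Sample Paths

Fix a design. Following [1], run $J$ fresh independent paths from each anchor under the policy $K$, and replace the expectations on both sides of (3) by sample means. Time integrals are computed exactly. Write $\widehat{\mathbb X}\widehat P=\widehat{\mathbb J}$ for the resulting equations.

**Theorem 4.1.** Suppose Assumptions 2.1 and 2.2 hold.

(i) Let $0<\eta<1$. If $J\ge cN\kappa^2/(\eta^3\min_j\Delta_j)$, then with probability at least $1-\eta$ the solution exists, is unique, and satisfies $|\widehat P-P|\le\eta$.

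(ii) Suppose that, for a fixed $\gamma>0$,
$$|x_j^\top PGx_j|\ge\gamma|x_j|^2,\qquad j\le N.\tag{19}$$
There is $c_0=c_0(L,\gamma)>0$ such that, for every $J\ge1$, with probability at least $c_0$ every solution satisfies
$$|\widehat P-P|\ge c_0\min(1,\kappa/\sqrt J).$$

*Proof.* Itô's formula and (1) give $\widehat{\mathbb X}(\widehat P-P)=\xi$, where $\xi_j$ is the sample mean of
$$\frac2{\Delta_j|x_j|^2}\int_0^{\Delta_j}X^\top PGX\,dW.$$
Let $\widehat\Phi_j$ be the $j$th empirical row. The pairs $(\xi_j,\widehat\Phi_j-\Phi_j)$ are centered and independent over $j$. By (2) and the Burkholder–Davis–Gundy inequality,
$$\mathbb E\xi_j^2+\mathbb E|\widehat\Phi_j-\Phi_j|^2\le\frac c{J\Delta_j},\qquad \mathbb E\xi_j^4\le\frac c{(J\Delta_j)^2}.\tag{20}$$

For (i), Markov's inequality shows that $|\xi|$ and $\|\widehat{\mathbb X}-\mathbb X\|$ are both at most $\eta/(2\kappa)$, except with probability $\eta$. Then $\|\widehat{\mathbb X}^{-1}\|\le2\kappa$, and the assertion follows.

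For (ii), the derivative of $s\mapsto\mathbb E_{x_j}[X^\top PGX](s)$ is bounded by $c|x_j|^2$ on $[0,1]$. By (19), this function has absolute value at least $\gamma|x_j|^2/2$ on an initial interval of fixed length. Itô's isometry and Jensen's inequality give $\mathbb E\xi_j^2\ge1/(cJ\Delta_j)$.

Choose a unit $z\in\mathbb R^N$ with $|\mathbb X^*z|=1/\kappa$, and put $v=J^{-1}\sum_jz_j^2/\Delta_j\ge1/J$. Then
$$\mathbb E(z^\top\xi)^2\ge v/c,\qquad \mathbb E(z^\top\xi)^4\le cv^2,\qquad \mathbb E|(\widehat{\mathbb X}-\mathbb X)^*z|^2\le cv.$$
The Paley–Zygmund inequality gives $|z^\top\xi|\ge\sqrt v/c$ with probability bounded below by a constant. By Chebyshev's inequality, after discarding at most half of that probability, we also have $|\widehat{\mathbb X}^*z|\le1/\kappa+c\sqrt v$. On the remaining event,
$$|\widehat P-P|\ge\frac{|z^\top\xi|}{1/\kappa+c\sqrt v}\ge\frac1{c(1+\sqrt J/\kappa)}.$$
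This proves (ii). ∎

Some condition like (19) is needed in (ii). If $PG$ is skew-symmetric, then $\xi=0$, and $P$ solves the empirical equations exactly.

### B. An Example

Take $A=-I$, $C=I$, $Q=I$, $S=0$, $R=I$ and $K=0$, with arbitrary $B,D$ and any unit $x$. Then $P=I$, and both assumptions hold with $L=1$. Every path stays on the line through $x$, so $\kappa^*=\infty$ for $n\ge2$.

Now apply a $\delta$-perturbation with small fixed $\delta$. On the event of Proposition 3.1, $\|G-I\|\le3\delta$. Comparison in (1) with multiples of $I$ gives $\|P-I\|=O(\delta)$. Thus (19) holds with $\gamma=1/2$ at every possible anchor.

Fix $\eta<c_0$, and require $|\widehat P-P|\le\eta$ with conditional probability at least $1-\eta$, given the pilot data. Theorems 2.1, 2.2, 3.1 and 4.1 give the following bounds on the least sufficient $J$ over all designs. They hold with high probability over the perturbation and the pilot paths.

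| Pilot data | Least sufficient $J$ |
|---|---|
| One path, $T=1$ | between $n^{(2-o(1))\log_\varphi n}$ and $n^{O(\ln n)}$ |
| Polynomial $M\ge M_0$, $T=1$ | $n^{2\log_\varphi\ln n+O(1)}$ |
| Polynomial $M\ge M_0$, $T=\ln n$ | $n^{O(1)}$ |
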